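\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\D}{{}_0^C\!D_t^\alpha}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\textbf{Interval Implicit Projection Neural Networks That Are Globally Stable at Some Prescribed Orders and Oscillate at Others}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract.} Wu, Li and Huang proved that a diagonal dominance condition makes an interval implicit projection neural network globally Mittag-Leffler stable at every fractional order. We show that, without that condition, global stability can depend on the order in an almost arbitrary way. For any two disjoint compact subsets of $(0,1]$, we construct a network with a fixed input that is globally Mittag-Leffler stable at all orders in the first set and has an open set of initial values with nonconvergent solutions at all orders in the second. The network has no delays, its equilibrium point is unique, all its affine pieces have real negative eigenvalues, and every weight ranges over a nondegenerate interval. In particular, lowering the order can destroy the global stability of a globally exponentially stable network of twelve neurons. The same patterns occur for smooth vector fields on $R^6$ with uniformly Hurwitz Jacobians. If only the oscillation is prescribed, three neurons suffice. Two numerical examples are given.

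\medskip
\noindent\textbf{Key Words and Phrases:} Interval implicit projection neural networks, Caputo derivative, Mittag-Leffler stability, dependence on the order, Markus--Yamabe condition.

\noindent\hrulefill

\section{Introduction}

We study how the order affects the global stability of the fractional-order interval implicit projection neural network
\begin{equation}\label{net}
\D X(t)=P_{HX(t)+K}\left[X(t)-MX(t)-m\right]-X(t),\quad t\ge0,\qquad \underline M\le M\le\overline M .
\end{equation}
Here $X(t)\in R^N$, $\D$ is the Caputo derivative of order $\alpha\in(0,1]$, $P$ is the Euclidean projection, $K$ is a compact box, $H$ is a matrix, $m$ is the input vector, and matrix inequalities are entrywise. This is the system of Wu, Li and Huang \cite{WLH} under their assumption (A$_1$). We have stacked their two groups of neurons in one vector and put
$$M=\begin{pmatrix}\rho A&\rho A^*\\ \lambda B^*&\lambda B\end{pmatrix},\qquad m=\begin{pmatrix}\rho a\\ \lambda b\end{pmatrix}.$$
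In our examples $H$ is diagonal, so the neurons may be divided into two groups in any way.

Three related models are the following.
\begin{itemize}
\item[(i)] For $H=0$, \eqref{net} is the fractional-order projection network of \cite{WZ,WZH}.
\item[(ii)] For $H=0$ and $\alpha=1$, it includes the bounded linear-threshold networks of \cite{NC}.
\item[(iii)] If $K$ is replaced by $R^N$, it becomes the linear system $\D X=-MX-m$.
\end{itemize}

The right-hand side of \eqref{net} is piecewise affine. The linear parts of its pieces are among the matrices $-M_J$, where $J$ is a set of neurons and $M_J$ takes its rows with index in $J$ from $M$ and its other rows from $I-H$. Assumptions (A$_2$)--(A$_4$) of \cite{WLH} give $\|I-M_J\|<1$ for all $J$ in one weighted $\ell^1$ norm, and Theorem 3.2 of \cite{WLH} then asserts global Mittag-Leffler stability for every $\alpha\in(0,1)$.

Linear theory suggests two ways to weaken these assumptions. By Matignon's theorem \cite{Mat}, the system $\D X=AX$ is asymptotically stable exactly when all eigenvalues $\mu$ of $A$ are nonzero and satisfy $|\arg\mu|>\alpha\pi/2$. So one may try to assume only that the pieces have stable spectra. The same theorem shows that linear stability survives when $\alpha$ is lowered. So one may also try to assume that the network is globally stable at $\alpha=1$. Conclusions obtained by linearization \cite{CDST} or from convex Lyapunov functions \cite{TT} do pass to lower orders, and fractional systems are often described as being at least as stable as their integer-order counterparts (see, for example, \cite{AEE}).

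The closest negative results that we know are as follows. At $\alpha=1$, continuous piecewise linear systems with stable pieces can be unstable \cite{CFPT}. Sab\u{a}u \cite{Sab} recently disproved a conjecture of Nozari and Cort\'es \cite{NC} by certifying, with interval arithmetic, a periodic orbit of a three-neuron network with Hurwitz pieces. Also at $\alpha=1$, polynomial fields on $R^3$ with Hurwitz Jacobians can have unbounded orbits \cite{CEGHM} or periodic orbits \cite{CR}. For equations with a delay, Bhalekar and Gupta \cite{BG} showed that lowering the order can destabilize an equilibrium. There the linearization itself loses stability, which Matignon's theorem excludes for \eqref{net}.

Our purpose is to show that both attempts fail at every fractional order, even when they are combined. In fact, among networks whose pieces all have real negative spectra, global stability on a compact set of orders does not imply global stability at any other order (Theorem \ref{main}). The construction is a ring oscillator that measures the order $\alpha$ during each of its pulses and keeps its own power supply on only if the measurement falls in a prescribed set. All feedback cycles are negative, which allows us to control the spectra. The proofs use no computer assistance.

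Section 2 collects definitions and lemmas. Section 3 contains the main construction, a three-neuron example, and smooth versions of both. Section 4 gives two examples with numerical constants.

\section{Preliminaries}

As usual, a solution of $\D X=f(X)$ is a continuous function satisfying
$$X(t)=X(0)+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(X(s))\,ds .$$
All our fields are globally Lipschitz, so solutions exist on $[0,\infty)$ and are unique \cite{Die}. With $E_\alpha(s)=\sum_{j\ge0}s^j/\Gamma(1+j\alpha)$, put
$$e_c(t)=E_\alpha(-ct^\alpha),\qquad g_c(t)=-e_c'(t),\qquad c>0 .$$
The dependence on $\alpha$ is suppressed in this notation.

\begin{definition}
An equilibrium point $X^*$ is \emph{globally Mittag-Leffler stable} if there are $C,\lambda>0$ such that every solution satisfies
$$\|X(t)-X^*\|\le C\|X(0)-X^*\|\,e_\lambda(t),\qquad t\ge0 .$$
It is \emph{locally Mittag-Leffler stable} if this holds for $X(0)$ near $X^*$. A solution \emph{oscillates} if it is bounded and has no limit as $t\to\infty$.
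\end{definition}

For $\alpha=1$ this is exponential stability. Our notion implies the one used in \cite{LCP,WLH}, and an oscillating solution excludes global stability in either sense.

\begin{definition}
Network \eqref{net} is \emph{nodal} if all eigenvalues of $-M_J$ are real and negative for every $M\in[\underline M,\overline M]$ and every $J$.
\end{definition}

\begin{lemma}\label{unique}
A nodal network has exactly one equilibrium point for each $M$ and each input $m$.
\end{lemma}

\begin{proof}
Put $Q=I-H=M_\emptyset$. The right-hand side of \eqref{net} is
\begin{equation}\label{field}
f(X)=-QX+P_K[(Q-M)X-m].
\end{equation}
Brouwer's theorem, applied to $X\mapsto Q^{-1}P_K[(Q-M)X-m]$ on $Q^{-1}K$, gives a zero of $f$. Since $K$ is a box,
$$f(X)-f(X')=-\left((I-\Theta)Q+\Theta M\right)(X-X')$$
for a diagonal matrix $\Theta$ with entries in $[0,1]$. The determinant of $(I-\Theta)Q+\Theta M$ is a convex combination of the positive numbers $\det M_J$. Hence $f$ is injective.
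\end{proof}

\begin{lemma}[see \cite{Die,GKMR}]\label{known}
Let $0<\alpha\le1$. The functions $E_\alpha(-t)$ and $e_c(t)$ are completely monotone on $(0,\infty)$ and decrease from $1$ to $0$. If $y$ is continuous and $\D x=c(y-x)$, then
\begin{equation}\label{voc}
x(t)=e_c(t)x(0)+\int_0^tg_c(s)y(t-s)\,ds .
\end{equation}
\end{lemma}

Completely monotone functions are log-convex. Thus $g_c$ is a positive, strictly decreasing, log-convex probability density, and $e_c(s+t)\ge e_c(s)e_c(t)$. Applying \eqref{voc} to $x=e_{1/4}$ and $y=(1-\frac1{4c})e_{1/4}$ gives
\begin{equation}\label{conv}
\int_0^tg_c(s)e_{1/4}(t-s)\,ds\le2e_{1/4}(t),\qquad c\ge\tfrac12 .
\end{equation}
If we set $y(t)=x(0)$ for $t<0$, then \eqref{voc} becomes
\begin{equation}\label{avg}
x(t)=\int_0^\infty g_c(s)y(t-s)\,ds .
\end{equation}

Let $\I=[\alpha_0,1]$ with $0<\alpha_0\le1$. The functions $e_c(t)$, $t\ge0$, and $g_c(t)$, $t>0$, are jointly continuous in $(\alpha,t)$. By Dini's theorem, $e_c(t)\to0$ uniformly on $\I$ as $t\to\infty$, and also as $c\to\infty$ with $t>0$ fixed.

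\begin{lemma}\label{timer}
Let $\alpha\in\I$, and let $x$ be given by \eqref{avg} with a measurable $y:R\to[0,1]$.
\begin{itemize}
\item[(a)] For $\tau\ge0$ we have $x(t+\tau)\le x(t)+1-e_c(\tau)$. If $y=0$ on $[t,t+\tau]$, then $x(t+\tau)\le\min\{x(t),e_c(\tau)\}$. If $y=1$ there, then $x(t+\tau)\ge1-e_c(\tau)$.
\item[(b)] For each $L>0$ there is $\chi_c(L)\in(0,\frac13)$ such that $x(t)\ge\frac13$ implies $x>\chi_c(L)$ on $[t,t+L]$.
\item[(c)] For each $h\in(0,1)$ and $\eta>0$ there is $\ell\in(0,h)$ with the following property. If $x(t)\le h$, $\tau\ge\eta$ and $y=0$ on $[t,t+\tau]$, then $x(t+\tau)\le\ell$.
\end{itemize}
The numbers $\chi_c(L)$ and $\ell$ do not depend on $y$, $t$ or $\alpha\in\I$.
\end{lemma}

\begin{proof}
We use the decomposition
$$x(t+\tau)=\int_0^\tau g_c(s)y(t+\tau-s)\,ds+\int_0^\infty g_c(s+\tau)y(t-s)\,ds .$$
Part (a) follows because $g_c$ is decreasing. By log-convexity, $g_c(s+\tau)/g_c(s)$ is nondecreasing in $s$.

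For (b), choose $s_0>0$ with $e_c(s_0)\ge\frac56$ on $\I$. If $x(t)\ge\frac13$, then $\int_{s_0}^\infty g_c(s)y(t-s)\,ds\ge\frac16$. Therefore
$$x(t+\tau)\ge \frac{g_c(s_0+L)}{6g_c(s_0)},\qquad 0\le\tau\le L,$$
and the right side has a positive minimum on $\I$.

For (c), choose $T$ with $e_c(T)\le h/2$ on $\I$, and put $\varrho=\max_{\I}g_c(T+\eta)/g_c(T)<1$. Then $g_c(s+\tau)\le\varrho g_c(s)$ for $s\le T$, and $g_c(s+\tau)\le g_c(s)$ for all $s$. Hence
\begin{equation}\label{ell}
x(t+\tau)\le\varrho x(t)+(1-\varrho)e_c(T)\le\tfrac12(1+\varrho)h=:\ell .\qedhere
\end{equation}
\end{proof}

\begin{definition}
A \emph{circuit} consists of threshold neurons $1,\dots,n$ and possibly one linear neuron $0$. Neuron $i$ has a \emph{rate} $c_i>0$ and a \emph{signal} $s_i(X)$, which is a linear form in the states of the other neurons. A threshold neuron also has two \emph{levels} $\ell_i<h_i$. The box $\B$ has a factor $[0,1]$ for each threshold neuron and a factor $[-5,5]$ for the linear neuron. We require $|s_0|\le4$ on $\B$.

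Draw an edge $j\to i$ when $X_j$ occurs in $s_i$, and give it the sign of its coefficient. The circuit is \emph{negative} if every simple directed cycle has an odd number of negative edges.
\end{definition}

The next lemma combines two classical ideas: the sign rule for determinants \cite{BMQ}, and the separation of eigenvalues by row scaling due to Fisher and Fuller \cite{FF}.

\begin{lemma}\label{real}
Let a negative circuit and $\eps\in(0,\frac14]$ be given. There is a nodal network \eqref{net}, with $H=I-\diag(c_i)$ and $\underline M<\overline M$ in every entry, which for each $M\in[\underline M,\overline M]$ has the form
\begin{equation}\label{circ}
\D X_i=c_i\left(y_i(X)-X_i\right),\qquad y(X)\in\B,
\end{equation}
and has the following properties.
\begin{itemize}
\item[(a)] Let $i\ge1$ and $X\in\B$. Then $y_i(X)=0$ if $s_i(X)\le\ell_i$, and $y_i(X)=1$ if $s_i(X)\ge h_i$. If $\ell_i>0$, then $y_i$ also vanishes on a neighbourhood of $0$ in $R^N$.
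\item[(b)] If the linear neuron is present, then $|y_0-s_0|\le\eps$ on $\B$. Moreover, for some constant $C$, $|y_0(X)|\le\frac14|X_0|+C\sum_{i\ge1}|X_i|$ on $R^N$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\delta>0$ with $4\delta\le h_i-\ell_i$ for all $i\ge1$, and let $\Lambda\ge\max\{1,2/\delta\}$. Define $W$ and $\omega$ by
$$(WX+\omega)_0=s_0(X),\qquad (WX+\omega)_i=\Lambda^i\Big(s_i(X)-\frac{\ell_i+h_i}2-\delta X_i\Big),\quad i\ge1 .$$
Put $Q=\diag(c_i)$, $K=Q\B$, $M=Q(I-W)$ and $m=-Q\omega$. Then \eqref{field} gives \eqref{circ} with $y(X)=P_\B[WX+\omega]$.

On $\B$ we have $(WX+\omega)_i\le-2$ when $s_i\le\ell_i$, and $(WX+\omega)_i\ge2$ when $s_i\ge h_i$. Also $\omega_i<0$ if $\ell_i>0$. Thus (a) and (b) hold, and they continue to hold when $W$ is replaced by $W+\Delta$ with $\|\Delta X\|_\infty\le\eps$ on $\B$.

Next, $M=\diag(\Lambda^i)R_\Lambda$, where $R_\Lambda$ tends to a matrix $R_\infty$ as $\Lambda\to\infty$. The diagonal of $R_\infty$ is positive, and its off-diagonal entries are $-c_i\,\partial s_i/\partial X_j$. Expand a principal minor of $R_\infty$ over permutations. A cycle of length $l\ge2$ with nonzero entries contributes the sign $(-1)^{l-1}(-1)^l(-1)=+1$, because the circuit is negative. So all principal minors of $R_\infty$ are positive.

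Let $J=\{i_1>\dots>i_l\}$, let $M[J]$ be the corresponding principal submatrix, and let $\sigma_j$ be the sum of its principal minors of size $j$, with $\sigma_0=1$. As $\Lambda\to\infty$,
$$\sigma_j=(\gamma_j+o(1))\Lambda^{i_1+\dots+i_j}\quad\text{with }\gamma_j>0 .$$
At $\mu=\Lambda^{i_j-1/2}$, the characteristic polynomial $\sum_{n=0}^l(-1)^n\sigma_n\mu^{l-n}$ is dominated by its term with $n=j$, so it has the sign $(-1)^j$. It is positive for large $\mu$. Hence, for large $\Lambda$, every $M[J]$ has simple positive eigenvalues. Fix such a $\Lambda$.

This property persists under small real perturbations of $M$. After a permutation of indices, $M_J$ is block triangular with diagonal blocks $M[J]$ and $\diag(c_i)_{i\notin J}$. So any sufficiently small interval around $M$ gives a nodal network.
\end{proof}

Along a solution of \eqref{circ} we write $y_i(t)$ for $y_i(X(t))$. If $X(0)\in\B$, then $X(t)\in\B$ for all $t\ge0$ by \eqref{avg}, and Lemma \ref{timer} applies to each threshold neuron.

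\section{Main results}

We fix sets of orders as follows.
\begin{itemize}
\item[(B$_1$)] $U=\bigcup_{j=1}^k[\alpha_j,\beta_j]$, where $k\ge1$ and $0<\alpha_j\le\beta_j\le1$.
\item[(B$_2$)] $S$ is a compact subset of $(0,1]\setminus U$.
\end{itemize}
Any compact subset of $(0,1]$ disjoint from a compact set $S$ is contained in such a set $U$. Thus the next theorem covers every pair of disjoint compact sets of orders.

\begin{theorem}\label{main}
Under (B$_1$) and (B$_2$), there is a nodal network \eqref{net} with $N=2k+10$, a diagonal matrix $H$, a fixed input $m$, and $\underline M<\overline M$ in every entry, such that the following hold for each $M\in[\underline M,\overline M]$.
\begin{itemize}
\item[(i)] The origin is the only equilibrium point. It is locally Mittag-Leffler stable for every $\alpha\in(0,1]$.
\item[(ii)] For every $\alpha\in S$, there is $C>0$ such that all solutions satisfy
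$$\|X(t)\|\le C\|X(0)\|\,E_\alpha(-t^\alpha/4),\qquad t\ge0 .$$
\item[(iii)] For every $\alpha\in U$, all solutions starting in a certain nonempty open set oscillate. This set does not depend on $\alpha$ or $M$.
\end{itemize}
\end{theorem}

\subsection{Construction of the network}

Choose $\alpha_0>0$ with $S\cup U\subset\I=[\alpha_0,1]$. For $\theta\in(0,1)$, define $d=d(\alpha)>0$ and $F_\lambda(\alpha)$ by
$$1-e_1(d)=\theta,\qquad F_\lambda(\alpha)=1-e_\lambda(d).$$
Both are continuous in $\alpha$. If neurons of rates $1$ and $\lambda$ are switched on together, then $F_\lambda(\alpha)$ is the state of the second when the first reaches $\theta$. This number detects the order.

\begin{lemma}\label{test}
For all sufficiently small $\theta>0$ and all $j$,
\begin{equation}\label{sep}
\max_{S\cap(0,\alpha_j)}F_2<\min_{[\alpha_j,1]}F_2,\qquad
\max_{S\cap(\beta_j,1]}F_{1/2}<\min_{[\alpha_0,\beta_j]}F_{1/2},
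\end{equation}
where a maximum over the empty set is $0$.
\end{lemma}

\begin{proof}
Put $s=d^\alpha$, which tends to $0$ uniformly on $\I$ as $\theta\to0$. For fixed $\lambda$, the power series gives
$$F_\lambda=\frac{\lambda s}{\Gamma(1+\alpha)}-\frac{\lambda^2s^2}{\Gamma(1+2\alpha)}+O(s^3)$$
uniformly on $\I$. Since $F_1=\theta$, it follows that
$$F_\lambda(\alpha)=\lambda\theta+(\lambda-\lambda^2)\kappa(\alpha)\theta^2+O(\theta^3),\qquad
\kappa(\alpha)=\frac{\Gamma(1+\alpha)^2}{\Gamma(1+2\alpha)} .$$
The function $\kappa$ is strictly decreasing because $\Gamma'/\Gamma$ is strictly increasing. So $(F_2-2\theta)/\theta^2$ converges uniformly to the strictly increasing function $-2\kappa$. Likewise $(F_{1/2}-\theta/2)/\theta^2$ converges uniformly to the strictly decreasing function $\kappa/4$. Since $S$ has positive distance from $U$, \eqref{sep} follows.
\end{proof}

Fix $\theta$ satisfying \eqref{sep}. We now choose further constants in the order listed. None depends on $\alpha$, and the inequalities in items 2--4 are required for all $\alpha\in\I$.

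\begin{enumerate}
\item By \eqref{sep}, choose $\mu>0$ and levels $0<A_j<A_j'$ and $0<B_j<B_j'$ such that
\begin{align}
F_2+\mu&\le A_j\ \text{ on }S\cap(0,\alpha_j), & F_{1/2}+\mu&\le B_j\ \text{ on }S\cap(\beta_j,1],\label{fail}\\
F_2-\mu&\ge A_j'\ \text{ on }[\alpha_j,1], & F_{1/2}-\mu&\ge B_j'\ \text{ on }[\alpha_0,\beta_j].\label{pass}
\end{align}
\item Choose $\gamma>0$ small and $L$ large, so that $2\gamma<d\le L-2\gamma$ and, for $\lambda\in\{2,\frac12\}$,
\begin{equation}\label{margin}
1-e_\lambda(d+\gamma)+e_\lambda(L)\le F_\lambda+\mu,\qquad e_\lambda(3\gamma)-e_\lambda(d-\gamma)\ge F_\lambda-\mu .
\end{equation}
Put $\sigma=\frac12\min_\I\left(e_1(d-\gamma)-e_1(d)\right)$, so that $0<2\sigma<\theta$.
\item Put $\eta=\gamma/4$ and $\eps=1/(100k)$. Choose $c\ge1$ with $e_c(\eta)\le\eps$, and put $\xi=\chi_c(L)$.
\item Choose $L_1\ge\gamma$ with $e_c(L_1)\le\xi/2$ and $e_1(L_1)\le\sigma$. Put $h=\chi_c(3L_1)$, and let $\ell$ be given by Lemma \ref{timer}(c) for $c$, $h$ and $\eta$. Choose $L_2$ with $e_c(L_2)\le h$, and put $\zeta=\chi_c(3L_1+L_2+L)$.
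\end{enumerate}

Consider the following circuit of $2k+10$ neurons, each named by its state.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c|l}
neuron&rate&signal&levels&role\\ \hline
$v$&$c$&$u-w-3p$&(linear neuron)&shared line\\
$x$&$c$&$v$&$\frac13,\ \frac23$&pulse\\
$z$&$1$&$x$&$\xi/2,\ \xi$&reference timer\\
$q$&$c$&$z$&$\theta-\sigma,\ \theta$&end of the pulse\\
$w$&$c$&$q$&$\ell,\ h$&rest period\\
$a$&$2$&$x$&$\frac13,\ \frac23$&fast timer\\
$b$&$\frac12$&$x$&$\frac13,\ \frac23$&slow timer\\
$a_j$ $(1\le j\le k)$&$c$&$a$&$A_j,\ A_j'$&tests $\alpha\ge\alpha_j$\\
$b_j$ $(1\le j\le k)$&$c$&$b$&$B_j,\ B_j'$&tests $\alpha\le\beta_j$\\
$p$&$c$&$2kq+\sum_j(a_j+b_j)$&$3k+\frac13,\ 3k+\frac23$&test passed\\
$r$&$c$&$-v$&$\frac43,\ \frac53$&memory of a pass\\
$u$&$c$&$r$&$\zeta/2,\ \zeta$&power supply
\end{tabular}
\end{center}

Every cycle passes through $v$. A simple cycle is either $v\to r\to u\to v$, or it leaves $v$ through $x$ and returns through $w$ or $p$. In each case it has exactly one negative edge. The positive feedback from a passed test to the next pulse visits $v$ twice, so it is not a simple cycle. Thus the circuit is negative. Our network is the nodal network given by Lemma \ref{real}, and we fix any $M\in[\underline M,\overline M]$.

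Call a threshold neuron \emph{on} if its state is at least $1-\eps$, and \emph{off} if its state is at most $\eps$. Suppose that every coordinate satisfies \eqref{avg} with $y$ taking values in $\B$, and that $y=y(X)$ on $[t-\eta,t]$. Then two rules hold.
\begin{itemize}
\item[(R$_1$)] A threshold neuron of rate $c$ is on at time $t$ if its signal is at least its upper level throughout $[t-\eta,t]$. It is off at time $t$ if its signal is at most its lower level throughout that interval.
\item[(R$_2$)] If $w$ is on throughout $[t-\eta,t]$, then $v(t)\le\frac13$. If $u$ is on and $w,p$ are off there, then $v(t)\ge\frac23$. If $p$ is on there, then $v(t)\le-\frac53$.
\end{itemize}
Rule (R$_1$) is Lemma \ref{timer}(a). In the three cases of (R$_2$), Lemma \ref{real}(b) gives $y_v\le2\eps$, $y_v\ge1-6\eps$ and $y_v\le-2+4\eps$, respectively. Since $|y_v|\le5$ and $e_c(\eta)\le\eps$, the value $v(t)$ is within $10\eps$ of a weighted mean of $y_v$ over $[t-\eta,t]$. As $\eps\le1/100$, this proves (R$_2$).

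\subsection{Uniqueness and local stability of the equilibrium point}

\begin{lemma}\label{decay}
There is $C_1\ge1$ with the following property. Let $\alpha\in(0,1]$ and $\nu\ge0$. If a solution satisfies $y_i\le\nu e_{1/4}$ on $[0,T]$ for all threshold neurons, then
$$\|X(t)\|\le C_1\left(\|X(0)\|+\nu\right)e_{1/4}(t),\qquad 0\le t\le T .$$
\end{lemma}

\begin{proof}
All rates are at least $\frac12$. So \eqref{voc} and \eqref{conv} give $|X_i|\le(|X_i(0)|+2\nu)e_{1/4}$ for each threshold neuron. Let $V=\max_{[0,T]}|v|/e_{1/4}$. The same two formulas and Lemma \ref{real}(b) give
$$V\le\tfrac12V+C'\left(\|X(0)\|+\nu\right),$$
where $C'$ is independent of $T$, $\nu$ and the solution. The assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
All lower levels are positive. Hence the outputs $y_i$ of all threshold neurons vanish on some ball $\|X\|\le\rho_0$. Also $y_v(0)=0$. So the origin is an equilibrium point, and it is unique by Lemma \ref{unique}. If $\|X(0)\|<\rho_0/C_1$, apply Lemma \ref{decay} with $\nu=0$ up to the first exit time from the ball. It shows that there is no exit and that $\|X(t)\|\le C_1\|X(0)\|e_{1/4}(t)$ for all $t\ge0$.
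\end{proof}

\subsection{Global Mittag-Leffler stability at the orders in $S$}

An \emph{entire solution} is a continuous function $X:R\to\B$ such that, for all $i$ and $t$,
\begin{equation}\label{entire}
X_i(t)=\int_0^\infty g_{c_i}(s)\,y_i(X(t-s))\,ds .
\end{equation}

\begin{lemma}\label{liou}
For $\alpha\in S$, the only entire solution is $X\equiv0$.
\end{lemma}

\begin{proof}
We first show that pulses are short. Suppose that $x(t_0)>\frac13$. By Lemma \ref{timer}(b), $x>\xi$ and hence $y_z=1$ on $[t_0,t_0+L]$. Therefore $z\ge\theta$ on $[t_0+d,t_0+L]$. Rules (R$_1$) and (R$_2$) now show that, up to time $t_0+L$,
\begin{itemize}
\item $q$ is on from $t_0+d+\eta$;
\item $w$ is on from $t_0+d+2\eta$;
\item $v\le\frac13$ from $t_0+d+3\eta$;
\item $x$ is off from $t_0+d+4\eta=t_0+d+\gamma$.
\end{itemize}
Consequently, for every $t$, the set $\{s\in[t-L,t]:x(s)>\frac13\}$ has diameter at most $d+\gamma$. On the rest of $[t-L,t]$ we have $y_a=y_b=0$. Since the kernels are decreasing, \eqref{margin} gives
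\begin{equation}\label{upper}
a(t)\le\int_0^{d+\gamma}g_2+\int_L^\infty g_2\le F_2(\alpha)+\mu,\qquad b(t)\le F_{1/2}(\alpha)+\mu .
\end{equation}

For each $j$, either $\alpha<\alpha_j$ or $\alpha>\beta_j$. By \eqref{fail} and \eqref{upper}, at least one of $a_j,b_j$ is identically zero. The signal of $p$ is then at most $3k$, so $p\equiv0$.

It follows that $v\ge-1-\eps$. Hence $r\equiv0$, and then $u\equiv0$. This gives $v\le\eps$, so $x\equiv0$. Then $z,a,b$ vanish identically, and so do $q,a_j,b_j$ and $w$. Finally, Lemma \ref{real}(b) gives $\sup|v|\le\frac14\sup|v|$, so $v\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
We claim that there is $\eps_0>0$ such that, for every solution and every $t\ge0$,
\begin{equation}\label{enter}
\left(1+\|X(0)\|\right)e_{1/4}(t)\le\eps_0\quad\Longrightarrow\quad\|X(t)\|\le\rho_0 .
\end{equation}
Otherwise there are solutions $X^n$ and times $t_n$ with $(1+\|X^n(0)\|)e_{1/4}(t_n)\to0$ and $\|X^n(t_n)\|>\rho_0$. In particular $t_n\to\infty$. Put $Y^n(t)=y(X^n(t))$ for $t\ge0$ and $Y^n(t)=0$ for $t<0$. For $t\ge-t_n$,
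$$X_i^n(t_n+t)=e_{c_i}(t_n+t)X_i^n(0)+\int_0^\infty g_{c_i}(s)Y_i^n(t_n+t-s)\,ds .$$
The first term tends to $0$ locally uniformly in $t$, because $e_{c_i}(t_n+t)\le e_{1/4}(t_n)/e_{1/4}(|t|)$. The integrals are uniformly bounded and equicontinuous, since $Y^n\in\B$ and translation is continuous in $L^1$. So a subsequence of $X^n(t_n+\cdot)$ converges locally uniformly on $R$. By dominated convergence, the limit satisfies \eqref{entire}. Its norm at time $0$ is at least $\rho_0$, contrary to Lemma \ref{liou}. This proves \eqref{enter}.

The output of a threshold neuron is at most $1$ and vanishes when $\|X\|\le\rho_0$. Thus \eqref{enter} gives $y_i\le\nu e_{1/4}$ on $[0,\infty)$, with $\nu=(1+\|X(0)\|)/\eps_0$. If $\|X(0)\|\ge\rho_0/C_1$, then $\nu$ is at most a constant multiple of $\|X(0)\|$, and Lemma \ref{decay} gives the required estimate. Smaller initial values were treated in the proof of (i).
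\end{proof}

\subsection{Oscillation at the orders in $U$}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Let $\alpha\in U$ and $X(0)\in\B$. Call a time $t_0\ge0$ \emph{ready} if
$$q(t_0)\le h,\qquad z(t_0)\le\sigma,\qquad r\ge\zeta\ \text{ on }[t_0,t_0+L].$$
By Lemma \ref{timer}(b), time $0$ is ready whenever $X(0)$ lies in the nonempty open set
\begin{equation}\label{open}
\left\{X\in\operatorname{int}\B:\ q<h,\ z<\sigma,\ r>\tfrac13\right\}.
\end{equation}
We show that if $t_0$ is ready, then $q$ is on at $t_1=t_0+d+2\gamma$, and some time $t_2>t_1$ is ready. It will follow that $q\le h<\frac13$ and $q\ge1-\eps$ each hold at arbitrarily large times, so the solution oscillates.

\smallskip
\emph{Step 1: a full pulse.} For $t_0\le t\le t_0+d-\gamma$, Lemma \ref{timer}(a) gives
$$z(t)\le\sigma+1-e_1(d-\gamma)\le\theta-\sigma,$$
so $y_q=0$. The following statements therefore hold up to time $t_0+d-\gamma$. By Lemma \ref{timer}(c), $q\le\ell$ from $t_0+\eta$. The signal of $p$ is then at most $3k$. Hence $w$ and $p$ are off from $t_0+2\eta$, while $u$ is on from $t_0+\eta$. By (R$_2$), $v\ge\frac23$ from $t_0+3\eta$. Thus
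\begin{equation}\label{pulse}
x\text{ is on throughout }[t_0+\gamma,\ t_0+d-\gamma].
\end{equation}

\emph{Step 2: the test is passed.} By \eqref{pulse}, $y_a=y_b=1$ on that interval. For $t\in[t_0+d,t_1]$, \eqref{margin} gives
$$a(t)\ge e_2(t-t_0-d+\gamma)-e_2(t-t_0-\gamma)\ge e_2(3\gamma)-e_2(d-\gamma)\ge F_2(\alpha)-\mu,$$
and likewise $b(t)\ge F_{1/2}(\alpha)-\mu$. For each $j$, at least one of the inequalities $\alpha\ge\alpha_j$ and $\alpha\le\beta_j$ holds. For some $j$ both hold. By \eqref{pass}, at least $k+1$ of the $2k$ inequalities
\begin{equation}\label{votes}
a\ge A_j',\qquad b\ge B_j'\qquad(1\le j\le k)
\end{equation}
hold throughout $[t_0+d,t_1]$. The corresponding neurons $a_j,b_j$ are on throughout $[t_0+d+\eta,t_1]$.

By \eqref{pulse} and Lemma \ref{timer}(b), $y_z=1$ on $[t_0+\gamma,t_0+\gamma+L]$. Hence $z\ge\theta$ on $[t_0+d+\gamma,t_1]=[t_1-4\eta,t_1]$, and $q$ is on throughout $[t_1-3\eta,t_1]$. On this last interval the signal of $p$ is at least
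$$(3k+1)(1-\eps)\ge3k+\tfrac23 .$$
So $p$ is on throughout $[t_1-2\eta,t_1]$, and $v\le-\frac53$ on $[t_1-\eta,t_1]$. Therefore both $q$ and $r$ are on at $t_1$.

\smallskip
\emph{Step 3: recovery.} Let $t_2=\inf\{t>t_1:q(t)\le h\}$. By the choice of $h$, $t_2\ge t_1+3L_1$. Between $t_1$ and $t_2$ we have $q\ge h$. Thus, up to time $t_2$,
\begin{itemize}
\item $v\le\frac13$ and $y_x=0$ from $t_1+2\eta$, and in particular from $t_1+L_1$;
\item $x\le\xi/2$ and $y_z=0$ from $t_1+2L_1$;
\item $z\le\sigma<\theta-\sigma$ and $y_q=0$ from $t_1+3L_1$.
\end{itemize}
Since $e_c(L_2)\le h$, we get $t_2\le t_1+3L_1+L_2$. By the choice of $\zeta$, $r\ge\zeta$ on $[t_1,t_2+L]$. Hence $t_2$ is ready.
\end{proof}

\begin{corollary}\label{lower}
Let $0<\alpha_1\le\beta_1<1$. There is a nodal network \eqref{net} of twelve neurons that is globally exponentially stable at $\alpha=1$ and has oscillating solutions at every $\alpha\in[\alpha_1,\beta_1]$.
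\end{corollary}

\begin{corollary}\label{switch}
Let $k\ge1$ and $0<\tau_0<\tau_1<\dots<\tau_{2k}\le1$. There is a nodal network \eqref{net} of $2k+10$ neurons that is globally Mittag-Leffler stable at the order $\tau_i$ exactly when $i$ is even.
\end{corollary}

\begin{remark}
A linear system changes its stability at most once as the order increases. By Corollary \ref{switch}, a nodal network with an even number $N\ge12$ of neurons can change its global stability at least $N-10$ times, although it is locally stable at every order.
\end{remark}

\begin{remark}
Multiplying $Q$, $M$, $m$ and $K$ in \eqref{field} by one positive number only rescales time. So we may arrange that every matrix $I-M_J$ has its spectrum in $(0,1)$, at the cost of changing the constant $\frac14$ in Theorem \ref{main}(ii). Hence the common norm bound $\|I-M_J\|<1$ behind Theorem 3.2 of \cite{WLH} cannot be replaced, at any order, by the same bound on the spectral radii. This remains so if global stability is assumed on any compact set of other orders. By contrast, Lemma \ref{unique} shows that nodal networks retain the existence and uniqueness asserted in Theorem 3.1 of \cite{WLH}.
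\end{remark}

\begin{remark}
Theorem \ref{main} concerns one input vector and makes no claim about global stability at orders outside $S\cup U$. We do not know the least number of neurons in Corollary \ref{lower}.
\end{remark}

\subsection{Three neurons and smooth vector fields}

If no stable orders are prescribed, a ring of three inhibitory neurons suffices. Its wiring is that of the repressilator \cite{EL}.

\begin{theorem}\label{three}
For every $\alpha_0\in(0,1]$ there is a nodal network \eqref{net} with $N=3$, $H=0$, $K=[0,1]^3$ and $\underline M<\overline M$ in every entry, with the following property. For every $M\in[\underline M,\overline M]$ and every $\alpha\in[\alpha_0,1]$, the unique equilibrium point is locally Mittag-Leffler stable, and all solutions starting in a certain nonempty open set oscillate.
\end{theorem}

\begin{proof}
Put $h=\min_\I(e_1(2)-e_1(3))$, and let $\ell$ be given by Lemma \ref{timer}(c) with $c=\eta=1$. Indices are taken modulo $3$. Apply Lemma \ref{real} to three threshold neurons with rates $1$, signals $-X_{i-1}$ and levels $-h<-\ell$. On $[0,1]^3$, we then have $y_i=0$ if $X_{i-1}\ge h$, and $y_i=1$ if $X_{i-1}\le\ell$.

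The equilibrium point satisfies $X^*=y(X^*)$. If one coordinate were $0$ or $1$, the coordinates would alternate between $0$ and $1$ around a cycle of length three, which is impossible. So no projection is saturated at $X^*$, and the system is $\D X=-M(X-X^*)$ near $X^*$. By the proof of Lemma \ref{real}, $M$ has simple positive eigenvalues. Diagonalizing $M$ gives local Mittag-Leffler stability.

For the oscillation we use only the weaker rules
\begin{equation}\label{ring}
y_i=0\ \text{ if }X_{i-1}\ge h,\qquad y_i=1\ \text{ if }X_{i-1}\le\ell\text{ and }X_{i+1}\ge h .
\end{equation}
Say that neuron $i$ \emph{leads} at time $t_0\ge1$ if
$$y_i=1\text{ on }[t_0-1,t_0],\qquad X_{i-1}(t_0)\le\ell,\qquad X_{i+1}(t_0)\ge h .$$
Take $X(0)\in(0,1)^3$ with $X_3(0)<\ell$ and $X_2(0)\min_\I e_1(1)>h$. These conditions define a nonempty open set, because $h<\min_\I e_1(1)$. On $[0,1]$ we have $X_2\ge h$ by \eqref{voc}. Hence $y_3=0$, $X_3\le\ell$ and $y_1=1$ there. So neuron $1$ leads at time $1$.

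Suppose that neuron $i$ leads at $t_0$, and let $t_1=\inf\{t\ge t_0:X_{i+1}(t)\le h\}$. Between $t_0$ and $t_1$, rules \eqref{ring} and Lemma \ref{timer}(a) give successively
$$y_{i-1}=0,\qquad X_{i-1}\le\ell,\qquad y_i=1,\qquad X_i\ge1-e_1(1)\ge h,\qquad y_{i+1}=0 .$$
The last equality forces $t_1<\infty$. Since $y_i=1$ on $[t_1-1,t_1]$ and $g_1$ is decreasing,
$$X_i\ge e_1(2)-e_1(3)\ge h\quad\text{on }[t_1,t_1+2].$$
Thus $y_{i+1}=0$ on this interval. By Lemma \ref{timer}(c), $X_{i+1}\le\ell$ on $[t_1+1,t_1+2]$, and so $y_{i-1}=1$ there. Hence neuron $i-1$ leads at $t_1+2$. By induction, each coordinate is at most $\ell$ and at least $h$ at arbitrarily large times.
\end{proof}

\begin{remark}
The example in \cite{Sab} is for $\alpha=1$, some of its pieces have nonreal eigenvalues, and its proof is computer-assisted. Theorem \ref{three} gives real spectra and one network for the whole range $[\alpha_0,1]$. On the other hand, \cite{Sab} has small weights and establishes an attracting periodic orbit.
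\end{remark}

In a nodal network, convex combinations of the matrices $-M_J$ need not be Hurwitz. The next theorem shows that the phenomena above do not depend on such combinations or on the lack of smoothness.

\begin{theorem}\label{smooth}
In each case below there is a globally Lipschitz $C^\infty$ field $f$ with $f(0)=0$ such that the system $\D X=f(X)$ has the stated properties.
\begin{itemize}
\item[(i)] Under (B$_1$) and (B$_2$), $f$ is defined on $R^6$ and all eigenvalues of all its Jacobian matrices have real part at most $-\frac12$. The origin is globally Mittag-Leffler stable for $\alpha\in S$. For $\alpha\in U$, the solutions starting in a nonempty open set oscillate.
\item[(ii)] Given $\alpha_0\in(0,1]$, $f$ is defined on $R^3$ and all eigenvalues of all its Jacobian matrices equal $-1$. For $\alpha\in[\alpha_0,1]$, the solutions starting in a nonempty open set oscillate.
\end{itemize}
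\end{theorem}

\begin{proof}
For $s<s'$, let $\phi_{s,s'}$ be a nondecreasing $C^\infty$ function equal to $0$ on $(-\infty,s]$ and to $1$ on $[s',\infty)$.

(i) Keep the constants of Section 3.1 and the six neurons $x,z,q,a,b,r$ with their rates. Take the system \eqref{circ} with $\B=[0,1]^6$ and
\begin{align*}
y_x&=\phi_{\zeta/2,\zeta}(r)\left(1-\phi_{\ell,h}(q)\right)\left(1-\phi_{\theta-\sigma,\,\theta-\sigma/2}(z)\right),\\
y_z&=\phi_{\xi/2,\xi}(x),\qquad y_q=\phi_{\theta-\sigma/2,\,\theta}(z),\qquad y_a=y_b=\phi_{1/3,2/3}(x),\\
y_r&=\phi_{1/3,2/3}(q)\;\phi_{k,k+1}\Big(\sum_{j=1}^k\big(\phi_{A_j,A_j'}(a)+\phi_{B_j,B_j'}(b)\big)\Big).
\end{align*}
Each output is nonnegative, so its gradient vanishes at its zeros.

Where $y_x=0$, the Jacobian is triangular in the order $x,z,q,a,b,r$, with diagonal entries at most $-\frac12$. Where $y_x>0$, we have $q<h<\frac13$ and $z<\theta-\sigma/2$, so $\nabla y_q=\nabla y_r=0$. The Jacobian is then block triangular. Its diagonal blocks are $-c,-c,-2,-\frac12$ and the block of $(x,z)$. The eigenvalues $\lambda$ of that block satisfy
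$$(\lambda+c)(\lambda+1)=c\,\frac{\partial y_x}{\partial z}\,\frac{\partial y_z}{\partial x}\le0,$$
so their real parts are at most $-1$. This proves the spectral assertion.

Let $\alpha\in S$ and consider an entire solution. If $x(t_0)>\frac13$, then $z\ge\theta$ on $[t_0+d,t_0+L]$, as in Lemma \ref{liou}. Hence $y_x=0$ there, and $x$ is off on $[t_0+d+\gamma,t_0+L]$. So \eqref{upper} holds. By \eqref{fail}, the sum in $y_r$ is at most $k$. Thus $r\equiv0$, then $x\equiv0$, and then $X\equiv0$. All outputs vanish near the origin. Therefore Lemma \ref{decay} and the stability proofs for Theorem \ref{main}(i) and (ii) apply, with the linear neuron omitted.

Let $\alpha\in U$, let $X(0)$ lie in the set \eqref{open}, and let $t_0$ be ready. As in Step 1 of Section 3.4, $z\le\theta-\sigma$ and $q\le\ell$ on $[t_0+\eta,t_0+d-\gamma]$. So $y_x=1$ there, which gives \eqref{pulse}. As in Step 2, $q$ is on and at least $k+1$ of the inequalities \eqref{votes} hold throughout $[t_1-3\eta,t_1]$. So $y_r=1$ there, and $r$ is on at $t_1$. Step 3 applies because $q\ge h$ now gives $y_x=0$ directly. Hence the solution oscillates.

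(ii) Take $\ell,h$ from the proof of Theorem \ref{three}, and choose $\ell<\ell'<h'<h$. Put
$$f(X)=-X+y(X),\qquad y_i(X)=\left(1-\phi_{\ell,\ell'}(X_{i-1})\right)\phi_{h',h}(X_{i+1}).$$
This is a smooth form of a rule known for Boolean networks (see \cite{Ric}). It satisfies \eqref{ring}, which gives the oscillation. The supports of $y_1,y_2,y_3$ are pairwise disjoint, and $y_i$ does not depend on $X_i$. So the Jacobian of $y$ has at most one nonzero row and a zero diagonal. It is therefore nilpotent, and all eigenvalues of the Jacobian of $f$ equal $-1$.
\end{proof}

\section{Numerical examples}

We illustrate the choice of constants at the orders $\frac12$ and $1$, using $E_{1/2}(-s)=e^{s^2}\operatorname{erfc}(s)$ and $E_1(-s)=e^{-s}$. We have not tried to make the weights small.

\begin{example}
Let $\delta=2\cdot10^{-6}$ and $\Lambda=8\delta^{-3}=10^{18}$. With indices of $X$ taken modulo $3$, consider
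\begin{equation}\label{ex1}
\D X_i=P_{[0,1]}\left[\Lambda^i\left(0.039995-X_{i-1}-\delta X_i\right)\right]-X_i,\qquad i=1,2,3 .
\end{equation}
The rules \eqref{ring} hold with $\ell=0.03999$ and $h=0.04$.

The difference $e_1(2)-e_1(3)$ equals $0.0488\ldots$ for $\alpha=\frac12$ and $0.0855\ldots$ for $\alpha=1$. Both values exceed $h$. For $\alpha=\frac12$, we have $e_1(800)\le(800\pi)^{-1/2}<h/2$. Also $\sqrt t\,g_1(t)$ is decreasing by Lemma \ref{known}. So the estimate \eqref{ell} holds with $\varrho=\sqrt{800/801}$, and $\frac12(1+\varrho)h<\ell$. For $\alpha=1$, the conclusion of Lemma \ref{timer}(c) holds because $h/e<\ell$. By the proof of Theorem \ref{three}, the solution starting at $(0.5,0.5,0.01)^\top$ oscillates at both orders.

Every proper principal submatrix of $M$ is triangular with positive diagonal. The eigenvalues of $M$ itself are $1+\delta s$, where
$$\prod_{i=1}^3\left(\frac s{\Lambda^i}-1\right)=\frac\Lambda8 .$$
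The left side vanishes at $\Lambda$, $\Lambda^2$ and $\Lambda^3$, exceeds $\Lambda/8$ at $s=\Lambda^2/2$, and tends to $+\infty$ with $s$. So there are three positive roots, and \eqref{ex1} is nodal.
\end{example}

\begin{example}
Let $U=\{\frac12\}$, $S=\{1\}$ and $\alpha_0=\frac12$. Here $\theta$ need not be small. Take
$$\theta=1-E_{1/2}(-1)=0.5724\ldots .$$
When the reference timer reaches $\theta$, the slow timer has reached
$$F_{1/2}\left(\tfrac12\right)=1-E_{1/2}\left(-\tfrac12\right)=0.3843\ldots,\qquad F_{1/2}(1)=1-\sqrt{1-\theta}=0.3461\ldots .$$
Moreover, $F_2>\theta$ at every order. Hence \eqref{sep}--\eqref{pass} hold with
$$\mu=0.01,\qquad A_1=0.2,\quad A_1'=0.3,\qquad B_1=0.36,\quad B_1'=0.37 .$$
Items 2--4 of Section 3.1 and Lemma \ref{real} complete these data to a nodal network of twelve neurons. At order $1$, the slow timer eventually stays below $0.36$, the power supply shuts down, and every solution tends to $0$ exponentially. At order $\frac12$, for initial values in \eqref{open}, the slow timer passes $0.37$ in every pulse and the oscillation continues forever.
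\end{example}

\begin{thebibliography}{99}

\bibitem{WLH} Z.B. Wu, J.D. Li, N.J. Huang, A new system of global fractional-order interval implicit projection neural networks, arXiv:1611.06665 (2016).

\bibitem{WZ} Z.B. Wu, Y.Z. Zou, Global fractional-order projective dynamical systems, \textit{Commun. Nonlinear Sci. Numer. Simul.} \textbf{19} (2014) 2811--2819.

\bibitem{WZH} Z.B. Wu, Y.Z. Zou, N.J. Huang, A system of fractional-order interval projection neural networks, \textit{J. Comput. Appl. Math.} \textbf{294} (2016) 389--402.

\bibitem{NC} E. Nozari, J. Cort\'es, Hierarchical selective recruitment in linear-threshold brain networks, Part I: Single-layer dynamics and selective inhibition, \textit{IEEE Trans. Automat. Control} \textbf{66} (2021) 949--964.

\bibitem{Mat} D. Matignon, Stability results for fractional differential equations with applications to control processing, in: Computational Engineering in Systems Applications, Lille, 1996, 963--968.

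\bibitem{CDST} N.D. Cong, T.S. Doan, S. Siegmund, H.T. Tuan, Linearized asymptotic stability for fractional differential equations, arXiv:1512.04989 (2015).

\bibitem{TT} H.T. Tuan, H. Trinh, Stability of fractional-order nonlinear systems by Lyapunov direct method, arXiv:1712.02921 (2017).

\bibitem{AEE} E. Ahmed, A.M.A. El-Sayed, H.A.A. El-Saka, Equilibrium points, stability and numerical solutions of fractional-order predator--prey and rabies models, \textit{J. Math. Anal. Appl.} \textbf{325} (2007) 542--553.

\bibitem{CFPT} V. Carmona, E. Freire, E. Ponce, F. Torres, The continuous matching of two stable linear systems can be unstable, \textit{Discrete Contin. Dyn. Syst.} \textbf{16} (2006) 689--703.

\bibitem{Sab} \c{S}. Sab\u{a}u, A counterexample to a conjecture on the global exponential stability of linear-threshold networks, arXiv:2612.10134 (2026).

\bibitem{CEGHM} A. Cima, A. van den Essen, A. Gasull, E. Hubbers, F. Ma\~nosas, A polynomial counterexample to the Markus--Yamabe conjecture, \textit{Adv. Math.} \textbf{131} (1997) 453--457.

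\bibitem{CR} \'A. Casta\~neda, S. Rebollo-Perdomo, A family of Hurwitz polynomial vector fields in $\mathbb R^3$ having non-constant periodic orbits, arXiv:2610.09176 (2026).

\bibitem{BG} S. Bhalekar, D. Gupta, Can a fractional order delay differential equation be chaotic whose integer-order counterpart is stable?, arXiv:2206.10894 (2022).

\bibitem{Die} K. Diethelm, The Analysis of Fractional Differential Equations, Springer, Berlin, 2010.

\bibitem{LCP} Y. Li, Y.Q. Chen, I. Podlubny, Stability of fractional-order nonlinear dynamic systems: Lyapunov direct method and generalized Mittag-Leffler stability, \textit{Comput. Math. Appl.} \textbf{59} (2010) 1810--1821.

\bibitem{GKMR} R. Gorenflo, A.A. Kilbas, F. Mainardi, S.V. Rogosin, Mittag-Leffler Functions, Related Topics and Applications, Springer, Berlin, 2014.

\bibitem{BMQ} L. Bassett, J. Maybee, J. Quirk, Qualitative economics and the scope of the correspondence principle, \textit{Econometrica} \textbf{36} (1968) 544--563.

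\bibitem{FF} M.E. Fisher, A.T. Fuller, On the stabilization of matrices and the convergence of linear iterative processes, \textit{Proc. Cambridge Philos. Soc.} \textbf{54} (1958) 417--425.

\bibitem{EL} M.B. Elowitz, S. Leibler, A synthetic oscillatory network of transcriptional regulators, \textit{Nature} \textbf{403} (2000) 335--338.

\bibitem{Ric} A. Richard, Fixed point theorems for Boolean networks expressed in terms of forbidden subnetworks, \textit{Theoret. Comput. Sci.} \textbf{583} (2015) 1--26.

\end{thebibliography}
\end{document}
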